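# The Sharp Duality Gap of Nonconvex Constrained Learning with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regularized learning in a reproducing kernel Hilbert space (RKHS) under $m$ expectation constraints that need not be convex or continuous, such as chance constraints. We take a Matérn kernel of integer order $s>p/2$, functions with bounded range, bounded losses and constraints, inputs with bounded density on the unit cube of $\mathbb R^p$, and a fixed Slater margin. For a small regularizer $\lambda$ and $h\asymp\lambda^{1/(2s)}$, we prove that the worst-case Lagrangian duality gap has the exact order**

$$\Delta=\min\Big\{h\,m^{1/p},\ \big[h^p\log\big(e+m\,h^{2p/(p+2)}\big)\big]^{1/(p+2)},\ 1\Big\}.$$

**No assumption on the approximation error is made. The upper bound comes from a patching theorem, which turns any random mixture of functions into a single function of the same RKHS. For $p=1$, the case of trajectory planning, and for Lipschitz losses and constraints, a primal-dual method with patching reaches the global optimum from samples in polynomial time, with sub-optimality and constraint violation $\mathcal O(\Delta\log(1/h))$. When $m$ is any fixed positive power of $1/h$, improving this accuracy by more than a polylogarithmic factor is NP-hard.**

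## I. Introduction

Obstacle avoidance, quality of service under interference, and limits on error rates are all constraints on an unknown function, and none of them is convex. Koppel, Zhang, Zhu and Başar [1] proposed solving such problems by Lagrangian duality in an RKHS. Their theory, like its refinement in [2], requires convexity. Their motion planning example therefore replaces the chance constraint with the conservative surrogate of [3]. That replacement can cost a constant amount however rich the function class is. We ask how much is lost if duality is applied to the original nonconvex problem.

Without regularization, the answer is known. Lyapunov's convexity theorem gives zero duality gap over classes in which functions can be spliced along measurable sets [4]. Chamon et al. [5] transfer this to parametrized classes with an error proportional to an approximation parameter. Elenter et al. [6] recover near-feasible solutions when the losses are convex in the function. Kalogerias and Pougkakiotis [7] show that density in a class closed under splicing suffices for strong duality. The closest work, by Rahimi et al. [8], obtains zero gap over an entire universal RKHS and passes to norm balls through a complexity measure of the problem. Splicing does not preserve the Hilbert norm, so these arguments give no rate for the regularized problem of [1]. Shapley–Folkman estimates [9], [10] do give rates, but for problems that are already separable.

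We determine the gap for Matérn kernels, under the boundedness, density and Slater assumptions of Section II.

1. **The gap.** It is $\mathcal O(\Delta)$ for every instance, and $\Omega(\Delta)$ for some instance, for every $m$ and every small $\lambda$ (Theorems 2 and 4). It thus vanishes uniformly exactly when $\log m=o(\lambda^{-p/(2s)})$. For Lipschitz losses and constraints, an upper bound of the same form holds for narrow Gaussian kernels, independently of the ambient dimension (Corollary 1).
2. **An algorithm.** For Lipschitz losses and constraints, a single function that is globally optimal and feasible up to $\mathcal O(\epsilon+\Delta\log(1/h))$ can be learned without an optimization oracle (Theorem 3). The time is polynomial for $p=1$. For $p\ge2$ it is polynomial in $1/\lambda$ and $m$, but exponential in a power of $1/\epsilon$.
3. **Hardness.** When $m$ is a fixed positive power of $1/h$, accuracy a logarithmic factor below $\Delta$ is NP-hard (Theorem 5). For $p=1$ the duality gap is therefore also the threshold of tractability, up to logarithms.

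The gap cannot be read off from the approximation power of the space. Replacing the norm by a uniformly equivalent one can make it constant (Proposition 1).

Nonconvex primal-dual methods normally return a random mixture of their iterates [11]. We assign the iterates to different regions of the input space and pay only for the interfaces. Spatial derandomization of classifiers appears in [12], through hashing, and in [13], through a measure-splitting theorem. Our task is to preserve an RKHS penalty with leading constant one while using the least possible interface. We use measure splitting [14], [15], discrepancy and halving [16], [17], and the hole-filling iteration [18]. The lower bounds draw on the surface tension of phase transitions [19] and on the hardness of discrepancy [20].

Section II formulates the problem and proves the upper bound. Section III presents the algorithm, and Section IV analyzes it. Section V contains the lower bounds, and Section VI concludes.

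## II. Nonconvex Constrained Learning with Kernels

Let $\mathcal X=[0,1)^p$ and fix an integer $s>p/2$. The Matérn kernel with spectral density $(1+|\omega|^2)^{-s}$ has RKHS $\mathcal H=H^s(\mathbb R^p)$. For a set $A$, define the local energy

$$\mathcal E(f;A)=\frac\lambda2\int_A\sum_{k=0}^s\binom sk|\nabla^kf|^2,\qquad \mathcal E(f)=\mathcal E(f;\mathbb R^p)=\frac\lambda2\|f\|_{\mathcal H}^2,$$

where $0<\lambda\le1$. We optimize over $\mathcal F=\{f\in\mathcal H:|f|\le1\text{ on }\mathcal X\}$.

A data point is a random pair $w=(x,y)$ with $x\in\mathcal X$. The loss $\ell(z,w)\in[0,1]$ and the constraint functions $g_j(z,w)\in[-1,1]$, $1\le j\le m$, are arbitrary measurable functions. Put

$$R(f)=\mathbb E\,\ell(f(x),w)+\mathcal E(f),\qquad G_j(f)=\mathbb E\,g_j(f(x),w).$$

The primal and dual values are

$$P^*=\inf\{R(f):f\in\mathcal F,\ G(f)\le0\},\qquad D^*=\sup_{\mu\ge0}\,\inf_{f\in\mathcal F}\big[R(f)+\mu^\top G(f)\big].\tag{1}$$

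**Example 1.** *Chance-constrained motion planning:* Let $p=1$, let $x$ be a random time, and let $O_j(w)$ be random obstacles. The choice $g_j=\mathbf 1\{z\in O_j(w)\}-\gamma_j$ bounds the collision probabilities. Convex surrogates lose a constant already for the problem of minimizing $\mathbb E|f(x)|+\mathcal E(f)$ subject to $\mathbb P(f(x)<1/2)\le1/2$, with $x$ uniform. Its value tends to $1/4$ as $\lambda\to0$, whereas the conditional value-at-risk surrogate forces $\mathbb Ef(x)\ge1/2$. We write $f$ as a scalar. The upper bounds and the algorithm have the same proofs for values in a cube of fixed dimension.

**Example 2.** *Rate constraints:* Bounds on false-positive rates, on disparities between groups, and on outage probabilities of a wireless link are expectations of bounded discontinuous functions of $f(x)$. They fit (1) without relaxation.

Let $h$ be the power of two with $h\le\lambda^{1/(2s)}<2h$. Divide $\mathcal X$ into cubes of side $h$, called *pixels*. A *box* is a product of intervals that is a union of pixels. Define

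$$m_c=h^{-2p/(p+2)},\qquad \Lambda=\log(e+m/m_c),$$

$$N_*=\min\{m,\ m_c\Lambda^{p/(p+2)},\ h^{-p}\},\qquad \Delta=hN_*^{1/p}.\tag{2}$$

This is the $\Delta$ of the abstract. It satisfies $h\le\Delta\le1$ and

$$N_*\Delta^2\le\Lambda,\tag{3}$$

with equality when the second term attains the minimum in (2). Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and $s$.

**Assumption 1.** *Each pixel has probability at most $\rho h^p$.*

**Assumption 2.** *Some $f_0\in\mathcal F$ has $R(f_0)\le2$ and $G_j(f_0)\le-\xi<0$ for all $j$.*

Necessarily $\rho\ge1\ge\xi$. Assumption 1 holds if $x$ has a density bounded by $\rho$. We state it for pixels so that it also applies to empirical distributions.

### A. Patching Theorem

Let $V(f;A)\in\mathbb R^{m+1}$ be the expectation of $(\ell,g_1,\dots,g_m)(f(x),w)\,\mathbf 1\{x\in A\}$, and let $V(f)=V(f;\mathcal X)$. If $A$ is a union of pixels, then $\|V(f;A)\|_\infty\le\rho|A|$.

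**Theorem 1.** *Under Assumption 1, for any $f_1,\dots,f_K\in\mathcal F$ and any probability vector $\theta$, there is $f\in\mathcal F$ with*

$$\Big\|V(f)-\sum_i\theta_iV(f_i)\Big\|_\infty\le C\rho\Delta,\qquad \mathcal E(f)\le\sum_i\theta_i\mathcal E(f_i)+C\Delta.\tag{4}$$

*Suppose also that the distribution is empirical, the $f_i$ are splines, $\theta$ is uniform and $K$ is a power of two. Then such an $f$, with $\Delta\log(2/h)$ in place of $\Delta$, can be computed in time polynomial in the input size and $1/h$.*

The proof needs two lemmas. For a box $A$, let $\partial_hA$ be the union of its pixels that touch its boundary. The first lemma says that a function can be cut off at an additive cost which does not depend on its norm.

**Lemma 1.** *For every box $A$ and every $f\in\mathcal F$, there is a cutoff $\chi$ with values in $[0,1]$, equal to one on $A\setminus\partial_hA$, and vanishing outside $A$ and within distance $h/4$ of its boundary, such that $\chi f\in\mathcal F$ and*

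$$\mathcal E(\chi f)\le\mathcal E(f;A)+C|\partial_hA|.$$

*Proof:* If $A=\partial_hA$, take $\chi=0$. Otherwise all sides of $A$ are at least $3h$. Let $S_t$ be the set of points of $A$ within distance $t$ of its boundary, and put $\phi(t)=\mathcal E(f;S_t)$. Note that $|S_h|=|\partial_hA|$.

For $h/4\le t<t'\le h$ and $r=t'-t$, let $\chi$ be a tensor product of piecewise polynomial $C^s$ ramps. We take it to be zero outside $A\setminus S_t$ and one on $A\setminus S_{t'}$, with $|\nabla^k\chi|\le Cr^{-k}$ for $k\le s$. The shell $S_{t'}\setminus S_t$ is a union of cubes $Q$ of side $r$ with bounded overlap. On each of them the interpolation inequality gives

$$r^{-2(s-k)}\int_Q|\nabla^kf|^2\le C\int_Q\big(|\nabla^sf|^2+r^{-2s}f^2\big),\qquad 0\le k\le s.$$

Use the Leibniz rule, $|f|\le1$ and $\lambda\le(2h)^{2s}$. For a constant $C_*\ge2$, this gives

$$\mathcal E(\chi f)-\mathcal E(f;A)\le C_*\big[\phi(t')-\phi(t)+(h/r)^{2s}|S_h|\big]-\phi(t').\tag{5}$$

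Put $\vartheta=1-1/C_*$, fix $\tau\in(0,1)$ with $\vartheta\tau^{-2s}<1$, and let $t_k=h(1-\tau^k/2)$. If the left side of (5) is nonpositive for some pair $(t_k,t_{k+1})$, we are done. Otherwise, for every $k$,

$$\phi(t_k)\le\vartheta\phi(t_{k+1})+C\tau^{-2sk}|S_h|.$$

Iterating gives $\phi(h/2)\le\vartheta^k\phi(h)+C|S_h|$. For large $k$ this yields $\phi(h/2)\le C|S_h|$. Now (5) with $(t,t')=(h/4,h/2)$ proves the claim. ∎

The proof shows that only $\mathcal O(\log(2+\phi(h)/|S_h|))$ explicit cutoffs need to be tried.

**Lemma 2.** *Let $K$ be a power of two, and let $v_i(b)\in\mathbb R^d$ for $i\le K$ and $b\le n$. The set $\{1,\dots,n\}$ can be divided into at most $2d$ exceptional indices and at most $2d+1$ intervals, each interval carrying one label $i$, so that*

$$\sum_bu(b)=\frac1K\sum_i\sum_bv_i(b).$$

*Here $u(b)=v_i(b)$ on an interval labeled $i$, and $u(b)$ is a convex combination of the $v_i(b)$ at an exceptional index. If $\mathcal O(d\log 2n)$ intervals are allowed, such a division can be found in polynomial time.*

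*Proof:* Regard each $v_i$ as a step function on $[0,n]$. A *track* is a step function $\iota:[0,n]\to\{1,\dots,K\}$, and its value is $\int v_{\iota(t)}(t)\,dt$. We maintain a family of tracks whose mean value is the required vector and which have at most $2d$ jumps in total. Start with the $K$ constant tracks.

Pair the tracks, and place the differences of the paired integrands end to end on one interval. The Hobby–Rice theorem [14] states that, for $d$ integrable functions on an interval, some $\pm1$-valued function with at most $d$ sign changes is orthogonal to all of them. Apply it to the $d$ coordinates. In each pair, follow the first track where the sign is positive and the second where it is negative. This produces a family of half the size with the same mean value. The opposite signs produce another such family.

An old jump that is not at a sign change passes to exactly one of the two families. Hence one of them has at most $d$ old jumps and at most $d$ new ones. Repeat until one track remains. Declare $b$ exceptional if this track jumps inside $(b-1,b)$.

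For the polynomial version, start with a single block carrying the uniform distribution on labels. The required identity consists of $d$ linear equations in the distributions of the blocks. Together with one normalization per block, these have a basic nonnegative solution in which at most $d$ blocks use more than one label. Move to such a solution, freeze the blocks that use one label, and bisect the other non-singleton blocks. After $\mathcal O(\log 2n)$ rounds, at most $d$ unfrozen singletons remain. ∎

*Proof of Theorem 1:* By repeating functions and perturbing $\theta$ slightly, we may assume that $\theta$ is uniform and $K$ is a power of two. If $\Delta=1$, take $f=0$. Otherwise let $N$ be the power of $2^p$ in $(2^{-p}N_*,N_*]$. Divide $\mathcal X$ into $N$ cubic *cells* of side $a=N^{-1/p}\ge h$. Then $ha^{p-1}\le\Delta/N$.

Let $A_1,\dots,A_J$ be disjoint boxes, each inside a cell, with labels $i_1,\dots,i_J$. Let $U$ be the part of $\mathcal X$ that they leave uncovered. Take $\chi_r$ from Lemma 1 for $A_r$ and $f_{i_r}$, and set $f=\sum_r\chi_rf_{i_r}\in\mathcal F$. Since $|\partial_hA_r|\le2p\Delta/N$,

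$$\begin{aligned}\Big\|V(f)-\sum_rV(f_{i_r};A_r)\Big\|_\infty&\le C\rho J\Delta/N+\rho|U|,\\ \mathcal E(f)&\le\sum_r\mathcal E(f_{i_r};A_r)+CJ\Delta/N.\end{aligned}\tag{6}$$

It remains to choose the boxes and labels.

*Case $N_*=m$.* Slice each cell into parallel slabs of thickness $h$, and list the slabs in order, cell by cell. Apply Lemma 2 with $d=m+2$ to the vectors $(V(f_i;b),\mathcal E(f_i;b))$, where $b$ runs over the slabs. Cutting the intervals at the cell boundaries gives $J\le N+2d+1\le CN$ boxes. The exceptional slabs form a set $U$ with $|U|\le2d\Delta/N\le C\Delta$. Dropping their contribution changes $V$ by at most $\rho|U|$ and does not increase the energy. Thus (6) gives (4).

*Case $N_*=m_c\Lambda^{p/(p+2)}$.* The boxes are now the cells. Spencer's theorem [16] states that any $n$ vectors in $[-1,1]^d$ admit signs whose signed sum has sup norm at most $C\sqrt{n\log(2+d/n)}$. Such signs can be found in polynomial time [21].

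Initially give each cell the list of all $K$ labels. We track the sum over cells of the list averages of $V(f_i;\cdot)$ and $\mathcal E(f_i;\cdot)$. When the lists have length $2k$, pair their entries. This gives $Nk$ differences of $V$-vectors, each of sup norm at most $2\rho/N$. Spencer's signs select one entry from each pair. As $N\ge2^{-p}m_c$, the tracked value of $V$ changes by at most

$$\frac{C\rho}{Nk}\sqrt{Nk\log\Big(2+\frac{m+1}{Nk}\Big)}\le C\rho\sqrt{\frac{\Lambda}{Nk}}.$$

After reversing all signs if necessary, the tracked energy does not increase. Sum over $k=K/2,K/4,\dots,1$. By the equality case of (3), the total change is at most $C\rho\sqrt{\Lambda/N}\le C\rho\Delta$. Now use (6) with $J=N$ and $U=\emptyset$.

Every step takes polynomial time if the second part of Lemma 2 is used. That multiplies $J$ by at most $C\log(2/h)$. ∎

### B. The Duality Gap

**Theorem 2.** *Under Assumptions 1 and 2, the dual supremum is attained at some $\mu^*$ with $\|\mu^*\|_1\le2/\xi$, and*

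$$0\le P^*-D^*\le C\rho\Delta/\xi.$$

*Proof:* Minimize $r$ subject to $g\le0$, over $(r,g)$ in the convex hull of $\{(R(f),G(f)):f\in\mathcal F\}$. This convex problem has the same dual function as (1) and satisfies Slater's condition. Its value is therefore $D^*$, and the dual supremum is attained. The bound on $\mu^*$ follows from $0\le D^*\le R(f_0)-\xi\|\mu^*\|_1$.

For any $\eta\in(0,1)$, there is thus a finite mixture with mean objective at most $D^*+\eta$ and nonpositive mean constraints. Let $t=C\rho\Delta/\xi$, with $C$ from (4). If $t\ge1$, the claim follows from $P^*\le2$. Otherwise mix in $f_0$ with weight $t$. The mean constraints become at most $-C\rho\Delta$, and the mean objective increases by at most $2t$. Theorem 1 then gives a feasible $f$ with $R(f)\le D^*+\eta+2t+2C\rho\Delta$. Let $\eta\to0$. ∎

The Matérn norm entered only through (6). For the Gaussian kernel, a substitute comes from cutting the function's convolution representation.

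**Corollary 1.** *Let $\mathcal F$ be the entire RKHS of $\exp(-|x-x'|^2/(2\sigma^2))$ on $\mathbb R^p$, with $\lambda,\sigma\le1$. Suppose that Assumption 2 holds, that $\ell$ and the $g_j$ are bounded as above and $L$-Lipschitz in $z\in\mathbb R$ with $L\ge1$, and that the first $d$ coordinates of $x$ have a density on $[0,1)^d$ bounded by $\rho$. Let $h$ be the least power of two that is at least $\sigma\sqrt{2\log(2L/(\lambda\sigma))}$, and suppose $h\le1$. Then $P^*-D^*\le C_d\,\rho\Delta/\xi$, where $\Delta$ is given by (2) with $d$ in place of $p$, and $C_d$ depends only on $d$.*

*Proof:* Let $q$ be the square root of the density of $\mathcal N(0,\sigma^2I/4)$. Then $q*q$ is the kernel, so $u\mapsto q*u$ is an isometry from $L^2$ onto the RKHS. For $f=q*u$ and $A\subset[0,1)^d$, define $\mathcal E(f;A)=\frac\lambda2\int_{A\times\mathbb R^{p-d}}u^2$.

The mixture in the proof of Theorem 2 has mean energy at most $3$. Its components with energy above $1/\sigma$ therefore have total weight at most $3\sigma$. Replace them by zero, which changes the mean of $V$ by at most $6\sigma\le6\Delta$.

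Write $f_i=q*u_i$, and choose boxes and labels in $[0,1)^d$ as in Theorem 1. Set $u=\sum_ru_{i_r}\mathbf 1_{A_r\times\mathbb R^{p-d}}$ and $f=q*u$. Then $\mathcal E(f)=\sum_r\mathcal E(f_{i_r};A_r)$, which is at most the mean energy and hence at most $1/\sigma$. If $x$ projects into $A_r\setminus\partial_hA_r$, then Cauchy–Schwarz and the Gaussian tail bound give

$$|f(x)-f_{i_r}(x)|\le\|u-u_{i_r}\|_2\sqrt{2d}\,e^{-h^2/\sigma^2}\le4\sqrt{\frac d{\lambda\sigma}}\Big(\frac{\lambda\sigma}{2L}\Big)^2\le\frac{\sqrt d\,\sigma}L.$$

So (6) holds with an additional error $\sqrt d\,\sigma\le\sqrt d\,\Delta$. The rest of the argument is unchanged. ∎

We return to the Matérn setting for the remainder of the paper.

## III. Primal-Dual Method with Patching

Draw $T$ independent samples, and let hats denote empirical quantities. The empirical Lagrangian is $\widehat{\mathcal L}(f,\mu)=\widehat R(f)+\mu^\top\widehat G(f)$. We update the multipliers by exponential weights, as in [11]. The primal step is a global minimization over splines, described in Lemma 3. The last step takes the place of the time average in [1], which has no guarantee without convexity.

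**Algorithm 1** Primal-Dual Method with Patching

**Require:** $T$ samples, an accuracy $\epsilon\in(0,1)$, and the constants $\lambda,\rho,\xi,L$.

1. Set $\Gamma=4/\xi$. Let $K\ge1$ be the least power of two with $K\ge\epsilon^{-2}\log(m+1)$.
2. For $k=1,\dots,K$, set
$$\mu_{k,j}=\frac{\Gamma\exp\big(\epsilon\sum_{i<k}\widehat G_j(f_i)\big)}{1+\sum_{l=1}^m\exp\big(\epsilon\sum_{i<k}\widehat G_l(f_i)\big)},\qquad j=1,\dots,m,$$
and let $f_k$ be the approximate minimizer of $\widehat{\mathcal L}(\cdot,\mu_k)$ given by Lemma 3.
3. Apply Theorem 1 to the empirical distribution and the uniform mixture of $f_1,\dots,f_K$. Return the patched function $\hat f$.

The method stores its samples and is not a streaming algorithm. Running times count arithmetic operations and evaluations of $\ell$, $g_j$ and the exponential, with $p$ and $s$ fixed.

## IV. Convergence Analysis

Learning from samples requires one more assumption.

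**Assumption 3.** *The functions $\ell$ and $g_j$ are $L$-Lipschitz in $z$, with $L\ge1$.*

In Example 1 this amounts to replacing each indicator by a ramp that reaches zero at distance $1/L$ from the obstacle. The problem remains nonconvex.

We first show that the primal step can be solved globally. For $p\ge2$, the division into cubes follows the idea of [22]. Put $M=2\rho L/(\xi\epsilon)$.

**Lemma 3.** *Suppose that Assumption 3 holds, that the empirical distribution satisfies Assumption 1 with $2\rho$, and that $\mu\ge0$ has $\|\mu\|_1\le\Gamma$. One can compute a spline $f\in\mathcal F$ with*

$$\widehat{\mathcal L}(f,\mu)\le\inf_{\mathcal F}\widehat{\mathcal L}(\cdot,\mu)+C(\epsilon+\rho h)/\xi.$$

*The time is polynomial in $T,m,1/h,M$ if $p=1$. If $p\ge2$, it is such a polynomial times $\exp(M^C)$.*

*Proof:* Let $a=1$ if $p=1$. If $p\ge2$, let $a$ be the smaller of $1$ and the least power of two that is at least $\rho h/\epsilon$. In both cases $\rho h/a\le\epsilon+\rho h$. Divide $\mathcal X$ into cubes $Q$ of side $a$, and put

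$$J_Q(f)=\widehat{\mathbb E}\big[(\ell+\mu^\top g)(f(x),w)\,\mathbf 1\{x\in Q\}\big]+\mathcal E(f).$$

Let $\mathcal F_Q$ consist of the functions in $\mathcal F$ that vanish outside $Q$ and within distance $h/4$ of its boundary. Lemma 1 gives

$$\sum_Q\inf_{\mathcal F_Q}J_Q\le\inf_{\mathcal F}\widehat{\mathcal L}(\cdot,\mu)+C(1+\Gamma)\rho h/a.$$

It suffices to find, for each $Q$, a spline in $\mathcal F$ supported in the interior of $Q$ whose value is at most $\inf_{\mathcal F_Q}J_Q+\epsilon|Q|$. The sum of these splines is the required function.

Comparison with zero shows that we need only consider $f\in\mathcal F_Q$ with $\mathcal E(f)\le4\rho(1+\Gamma)|Q|$. Rescale lengths by $1/h$, so that $Q$ has side $b=a/h$. The rescaled $f$ has $H^s$ norm polynomial in $M$ and $b$. Since $s-p/2\ge1/2$, so is its Hölder constant of exponent $1/2$.

Take a grid of mesh $\gamma$, and let $c_k$ be the mean of $f$ over the $k$th grid cube. Put $\tilde f(x)=\sum_kc_k\beta(x/\gamma-k)$, where $\beta$ is the tensor-product cardinal B-spline of degree $s$ in each variable. Then $|\tilde f|\le1$ and $\|\tilde f-f\|_\infty\le\mathrm{poly}(M,b)\sqrt\gamma$. For $\gamma\le1/(8s+8)$, every B-spline with a nonzero coefficient is supported in the interior of $Q$.

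For $|\alpha|\le s$, the derivative $\partial^\alpha\tilde f$ is a combination of lower-degree B-splines, which form a partition of unity. Its coefficients are the divided differences of the $c_k$. These are averages of $\partial^\alpha f$ against probability densities whose grid translates sum to $\gamma^{-p}$. Two applications of Jensen's inequality give $\|\partial^\alpha\tilde f\|_2\le\|\partial^\alpha f\|_2$. Hence the energy does not increase.

Now round the $c_k$ toward zero to multiples of $q$. Each derivative of order at most $s$ changes uniformly by at most $Cq\gamma^{-s}$. We can therefore choose $1/\gamma$ and $1/q$ polynomial in $M$ and $b$ so that $J_Q$ increases by less than $\epsilon|Q|$ in total.

It remains to minimize over coefficients in $q\mathbb Z\cap[-1,1]$. For $p\ge2$ we have $b\le M$, so there are $\exp(M^C)$ candidates. For $p=1$, the objective is a sum over grid intervals of terms that each depend on $s+1$ consecutive coefficients. Dynamic programming over the last $s$ coefficients, with at most $(2/q+1)^s$ states, minimizes it in polynomial time. ∎

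### A. Convergence Results

**Theorem 3.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and suppose that $\zeta:=\epsilon+\rho\Delta\log(2/h)\le\xi$. If*

$$T\ge C\Big[\frac{L^2}{h^p\epsilon^2}+\Big(\frac1{h^p}+\frac1{\epsilon^2}\Big)\log\frac{2m}{h\delta}\Big],$$

*then with probability at least $1-\delta$, Algorithm 1 returns $\hat f\in\mathcal F$ with*

$$|R(\hat f)-P^*|\le C\zeta/\xi,\qquad \max_jG_j(\hat f)\le C\zeta.\tag{7}$$

*Its running time obeys bounds of the form stated in Lemma 3.*

*Proof:* By the Chernoff bound, with probability at least $1-\delta/2$ every pixel has empirical mass at most $2\rho h^p$.

Let $\mathcal F_1=\{f\in\mathcal F:\mathcal E(f)\le C_1\}$, where the constant $C_1\ge3$ is fixed below. On $\mathcal F_1$, the Hilbert norm defined by $\|f\|_h^2=\int_{\mathcal X}(f^2+h^{2s}|\nabla^sf|^2)$ is at most $\sqrt{1+2C_1}$. The Sobolev inequality on a pixel gives $|f(x)|\le Ch^{-p/2}\|f\|_h$. So $\mathcal F_1$ has Rademacher complexity at most $C(h^pT)^{-1/2}$. Contraction, bounded differences and a union bound [23] give

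$$\sup_{f\in\mathcal F_1}\|\widehat V(f)-V(f)\|_\infty\le\epsilon\tag{8}$$

with probability at least $1-\delta/2$. Assume that both events hold.

Put $\Phi(f)=R(f)+\Gamma[\max_jG_j(f)]_+$. Choose a feasible $f^\circ$ with $R(f^\circ)\le P^*+\epsilon\le3$, so that $f^\circ\in\mathcal F_1$. The dual update is exponential weights over $m+1$ experts with gains in $[-1,1]$, one of which always gains zero. Its regret is at most $\log(m+1)/\epsilon+\epsilon K/2\le2\epsilon K$ [24]. Together with Lemma 3, this gives

$$\begin{aligned}\frac1K\sum_k\widehat R(f_k)+\Gamma\Big[\max_j\frac1K\sum_k\widehat G_j(f_k)\Big]_+&\le\frac1K\sum_k\widehat{\mathcal L}(f_k,\mu_k)+2\Gamma\epsilon\\&\le\widehat\Phi(f^\circ)+C\zeta/\xi.\end{aligned}$$

Theorem 1, and (8) at $f^\circ$, now yield $\widehat\Phi(\hat f)\le P^*+C\zeta/\xi$. This constant does not depend on $C_1$. Since $\mathcal E(\hat f)\le\widehat\Phi(\hat f)$ and $\zeta\le\xi$, we can fix $C_1$ so that $\hat f\in\mathcal F_1$. By (8) and Theorem 2,

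$$R(\hat f)+\frac4\xi\nu\le D^*+\frac{C\zeta}\xi,\qquad \nu:=[\max_jG_j(\hat f)]_+.$$

On the other hand, $D^*\le R(\hat f)+\mu^{*\top}G(\hat f)\le R(\hat f)+2\nu/\xi$. These two inequalities give $\nu\le C\zeta$ and $|R(\hat f)-D^*|\le C\zeta/\xi$. One more use of Theorem 2 gives (7). ∎

**Corollary 2.** *In the setting of Theorem 3, suppose that $\zeta\le c\xi$ for a small enough $c$. With tightened constraints, Algorithm 1 returns, with probability at least $1-\delta$, a function with $G(\hat f)\le0$ and $R(\hat f)\le P^*+C\zeta/\xi$.*

*Proof:* Replace $g_j$ by $(g_j+t)/(1+t)$, where $t=2C\zeta\le\xi/2$ and $C$ is the constant in (7). Assumption 2 holds with $\xi/3$. Then (7) gives $G_j(\hat f)+t\le2C\zeta$, which is feasibility. Mixing in $f_0$ with weight $t/\xi$ shows that the dual value has increased by at most $2t/\xi$. Theorems 2 and 3 give the bound on the objective. ∎

## V. Lower Bounds

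All of the upper bounds charge for interfaces. The next lemma shows that this charge is unavoidable.

**Lemma 4.** *Let $Q$ be a cubic box of side $a$, let $f\in\mathcal F$, and let $v$ be the mean of $f$ on $Q$. Then*

$$W:=\int_Q(1-f^2)+\mathcal E(f;Q)\ge c\,ha^{p-1}(1-|v|).$$

*Proof:* There is $c_0>0$ such that every $F$ on the closed unit cube with $|F|\le1$ and $\int(1-F^2+\frac12|\nabla^sF|^2)\le c_0$ satisfies $|F|>1/2$ everywhere. Otherwise, a sequence of counterexamples with integrals tending to zero would be bounded in $H^s$. A subsequence would converge uniformly to a function with $F^2\equiv1$, which is a contradiction.

Call a pixel *good* if it contributes at most $c_0h^p$ to $W$. At most $W/(c_0h^p)$ pixels are not good. Since $\lambda\ge h^{2s}$, the function $f$ has constant sign on the closure of a good pixel. Adjacent good pixels therefore have the same sign.

Let $u$ equal this sign on good pixels and zero elsewhere. Then $\|f-u\|_{L^1(Q)}\le CW$, and the total variation of $u$ in the interior of $Q$ is at most $CW/h$. The $L^1$ Poincaré inequality for $u$ gives $\|f-v\|_{L^1(Q)}\le CaW/h$. Hence

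$$a^p(1-|v|)\le\int_Q(1-|f|)+\|f-v\|_{L^1(Q)}\le CaW/h.\qquad∎$$

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. For integers $1\le k\le N$, there are at most $Ne^{C_0k}$ vectors $r_j\in\{\pm1\}^N$ such that $\max_j\langle r_j,v\rangle\ge\sqrt{Nk}/24$ whenever $v\in[-1,1]^N$ and $\|v\|_1\ge N/2$.*

*Proof:* At least $N/3$ coordinates of $v$ have modulus at least $1/4$. Partition all coordinates into $k'=\lceil k/3\rceil$ groups, each containing at least $N/(6k')$ of these. Let $r$ be a uniform sign vector. By the Paley–Zygmund inequality, each group contributes at least $\sqrt{N/(192k')}$ to $\langle r,v\rangle$ with probability at least $1/24$. So the halfspace $\{r:\langle r,v\rangle\ge\sqrt{Nk}/24\}$ has probability at least $24^{-k}$.

By the $\varepsilon$-net theorem [25], $\mathcal O(d\varepsilon^{-1}\log(1/\varepsilon))$ points suffice to meet all sets of probability at least $\varepsilon$ in a class of VC dimension $d$. Apply it to halfspaces, with $d=N+1$. ∎

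### A. Sharpness of the Duality Gap

Fix a smooth compactly supported $\varphi$ equal to one on $\mathcal X$. Then $\mathcal E(\varphi)\le C\lambda\le Ch^2$.

**Theorem 4.** *For all sufficiently small $\lambda$ and every $m\ge1$, some instance satisfying Assumptions 1–3, with $x$ uniform, $\xi=1/2$ and $L=2$, has $P^*-D^*\ge c\Delta$.*

*Proof:* Suppose first that $N_*<e^{C_0}$, so that $\Delta\le Ch$. Take $\ell=(2-z-z^2)/3$, take $g_j=z$ for all $j$, and let $f_0=-\varphi$. Averaging the Lagrangian at $\pm\varphi$ gives $D^*\le1/3+Ch^2$. A feasible $f$ has mean $v\le0$, so Lemma 4 with $Q=\mathcal X$ gives

$$R(f)\ge\frac{1+|v|}3+ch(1-|v|)\ge\frac13+ch.$$

This proves the claim in the first case.

Otherwise let $N$ be the largest power of $2^p$ not exceeding $e^{-C_0}N_*$, and put $k=\min\{N,\lfloor C_0^{-1}\log(m/N)\rfloor\}\ge1$. Since $m/N_*\ge\max\{1,m/(m_c\Lambda)\}$, we have $\log(m/N)\ge c\Lambda$. By (3), $k/N\ge c\Delta^2$.

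Divide $\mathcal X$ into $N$ cubic cells. Lemma 5 provides at most $m$ vectors $r_j$, which we repeat if necessary and regard as functions constant on the cells. Take

$$\ell=1-z^2,\qquad g_j=\tfrac12\big[r_j(x)z-(1-z^2)\big],\qquad f_0=0.$$

Averaging at $\pm\varphi$ gives $D^*\le Ch^2$. Let $f$ be feasible, and let $v\in[-1,1]^N$ be its vector of cell means. If $\|v\|_1<N/2$, summing Lemma 4 over the cells gives $R(f)\ge chN^{1/p}\ge c\Delta$. If $\|v\|_1\ge N/2$, feasibility and Lemma 5 give

$$R(f)\ge\int_{\mathcal X}(1-f^2)\ge\max_j\frac{\langle r_j,v\rangle}N\ge c\sqrt{\frac kN}\ge c\Delta.$$

Since $\Delta\ge h$, the term $Ch^2$ is negligible for small $\lambda$. ∎

These constraints can be written as chance constraints. If $y$ is independent and uniform on $[-1,1]$, then $\mathbb Eg\le0$ is equivalent to $\mathbb P(g>y)\le1/2$.

The next result shows that Theorem 2 depends on the locality of the norm.

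**Proposition 1.** *There are constants $C_2$ and $c$ with the following property. For every $\lambda\le1$, there is a Hilbert norm satisfying $C_2^{-1}\|f\|_{\mathcal H}^2\le\|f\|'^2\le\|f\|_{\mathcal H}^2$ for which an instance with two constraints, $x$ uniform and $\xi=3/16$ has duality gap at least $c$.*

*Proof:* Let $\psi=\varphi\cos(2\pi x_1/h)$, so that $\mathcal E(\psi)\le C$. Write $f=t\psi+r$ with $r\perp\psi$, and define $\|f\|'^2=\|r\|_{\mathcal H}^2+C_2^{-1}\|t\psi\|_{\mathcal H}^2$. Take

$$\ell=(z^2-\psi(x)^2)^2,\qquad g_\pm=(\pm z\psi(x)-\ell)/2,\qquad f_0=0.$$

Averaging at $\pm\psi$ gives $D^*\le C/C_2$.

On the unit cube, let $\psi_0=\cos2\pi x_1$. We claim that for some $c_0\in(0,1]$, the conditions $F=t\psi_0+r$, $|F|\le1$ and $\int[(F^2-\psi_0^2)^2+\frac12|\nabla^sr|^2]\le c_0$ imply $\operatorname{sign}(t)\int F\psi_0\ge1/4$. Indeed, suppose that the integral tends to zero along a sequence. Then the uniform distance from $r$ to the polynomials of degree below $s$ tends to zero. Since $F$ is bounded and $\psi_0$ is not a polynomial, a subsequence has $t\to t_\infty$ and $F\to t_\infty\psi_0+\pi$ with $\pi$ a polynomial. This limit is analytic with square $\psi_0^2$. Hence $\pi=0$, $t_\infty=\pm1$ and $\int F\psi_0\to t_\infty/2$, which proves the claim.

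If the objective at $f$ is at most $c_0/10$, the claim applies, after rescaling, to at least nine tenths of the pixels, all with the same $t$. Thus $|\int_{\mathcal X}f\psi|\ge9/40-1/10>c_0/10$, and $f$ is infeasible. So $P^*\ge c_0/10$. Choose $C_2$ large. ∎

### B. Hardness Below the Duality Gap

Let $\Delta_0=h\min\{m,m_c\}^{1/p}$. Then $\Delta_0\le\Delta\le\Lambda^{1/(p+2)}\Delta_0$.

**Theorem 5.** *Fix $p$, $s$ and a rational $\beta>0$, and let constants depend also on $\beta$. Consider explicit instances with $m=\lceil h^{-\beta}\rceil$ that satisfy Assumptions 1–3 with $\rho=2^p$, $\xi=1/3$ and $L=2$. For some $c_1>0$, it is NP-hard to distinguish the following cases:*

*(i) $P^*\le c_1\Delta_0/2$;*

*(ii) every $f\in\mathcal F$ has $\max\{R(f),G_1(f),\dots,G_m(f)\}>c_1\Delta_0$.*

*Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in $1/h$ returns, with probability at least $2/3$, an efficiently evaluable $f\in\mathcal F$ whose sub-optimality and constraint violation are both at most $c_1\Delta_0/2$.*

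*Proof:* Consider 3-CNF formulas with three distinct variables per clause and five occurrences of each variable. For some $\alpha>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\alpha$ of the clauses [26].

Given such a formula with $n$ clauses, encode truth values by $\pm1$. For a clause with literals $l_1,l_2,l_3$, introduce two new sign variables and the equation

$$l_1+l_2+l_3+z_1+z_2=1.$$

It can be solved for $z_1,z_2$ exactly when the clause is satisfied. Otherwise its residual has modulus at least $2$. Let $N$ be the least power of $2^p$ that is at least $3n$. Pad the system with zeros to the form $Bu=b$, with $B$ of size $N\times N$. Every row and column of $B$ has at most five nonzero entries, all $\pm1$, so $\|B\|_2\le5$. Following [20], we multiply by an $N\times N$ Hadamard matrix $S$, for which $\|Sr\|_\infty\ge\|r\|_2$ for all $r$.

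Let $h$ be the largest power of two with $\min\{h^{-\beta},m_c\}\ge4^pN$, and let $\lambda=h^{2s}$. Then $1/h$ is polynomial in $n$, $m\ge2N$, and

$$c\Delta_0\le hN^{1/p}\le\Delta_0\le m_c^{-1/2}\le N^{-1/2}.\tag{9}$$

Divide $\mathcal X$ into $N$ cubic cells, whose side is at least $4h$. Let $Q_i$ be the concentric cube of half the side in cell $i$, and let $x$ be uniform on $\bigcup_iQ_i$. Take $\ell=1-z^2$ and, for $x\in Q_i$,

$$g_j^\pm=\pm\frac1{12}\Big[(SB)_{ji}\,z-\frac{(Sb)_j}N\Big]-\frac{1-z^2}2,\qquad j=1,\dots,N.$$

Repeat constraints until there are $m$ of them. Since $|(SB)_{ji}|\le5$ and $|(Sb)_j|\le N$, the assumptions hold with $f_0=0$. If $v_i$ is the mean of $f$ on $Q_i$, then

$$G_j^\pm(f)=\pm\frac{(S(Bv-b))_j}{12N}-\frac12\mathbb E\big[1-f(x)^2\big].\tag{10}$$

Suppose that the formula is satisfiable, so that $Bu=b$ for a sign vector $u$. In cell $i$, place a smooth bump equal to $u_i$ on $Q_i$. The resulting $f$ is feasible and has zero loss. Its energy is at most $C\lambda N^{2s/p}\le C\Delta_0^2$. By (9), case (i) holds for large $n$.

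Conversely, suppose that $R(f)$ and all $G_j^\pm(f)$ are at most $c_1\Delta_0$. Summing Lemma 4 over the $Q_i$ and using (9) gives $\sum_i(1-|v_i|)\le Cc_1N$. By (9) and (10),

$$\|Bv-b\|_2\le\|S(Bv-b)\|_\infty\le18c_1N\Delta_0\le18c_1\sqrt N.$$

Let $u$ be any sign vector that agrees with the sign of $v_i$ whenever $|v_i|\ge1/2$. Then $\|u-v\|_2^2\le8\sum_i(1-|v_i|)$. Consequently $\|Bu-b\|_2^2\le Cc_1N$ for $c_1\le1$. If $c_1$ is small enough, $u$ violates fewer than $\alpha n$ clauses. Thus case (ii) holds whenever every assignment violates at least $\alpha n$ clauses.

Finally, on a satisfiable formula, an algorithm as in the statement would return an $f$ of the kind just considered. Estimating each $v_i$ to within $1/4$ by sampling gives such a vector $u$, and the clauses that it violates can be counted. This would decide the NP-hard problem in randomized polynomial time. ∎

For $p=1$, Theorem 3 with $\epsilon=\Delta$ solves these same instances in polynomial time to accuracy $\mathcal O(\Delta\log(1/h))$. The attainable accuracy and the NP-hard accuracy thus differ by a factor $\mathcal O(\log^{4/3}(1/h))$.

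## VI. Conclusion

For Matérn kernels of integer order, under boundedness, density and Slater assumptions, Lagrangian duality can be applied to nonconvex constraints without first convexifying them. Its worst-case error is the cost of the interfaces needed to turn a mixture into one function, and this cost has the exact order $\Delta$. With one input dimension, Lipschitz losses and constraints, and a number of constraints that is a fixed positive power of $1/h$, the same quantity separates polynomial-time accuracy from NP-hard accuracy, up to logarithms.

We have not proved a matching lower bound for the Gaussian kernel, and we have not treated fractional $s$. The polynomial running times have large degree. It also remains open whether the exponential dependence on $1/\epsilon$ is necessary for $p\ge2$, and whether patching can be done on a stream.
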